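# THE COMPUTATIONAL PRICE OF PESSIMISM IN DEEP HIERARCHICAL RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based reinforcement learning plans over a confidence set of transition models, assuming either the best case (optimism) or the worst case (pessimism). In a tabular MDP the two problems cost the same. We ask whether this remains true in a deep hierarchical MDP, whose horizon $H$ is exponential in the number of levels. For additive rewards and at most $m$ endstates per level, we give algorithms that plan optimistically in time $H^{(m-2)/4}$ and pessimistically in time $H^{(m-2)/2}$, up to factors polynomial in the description length and the inverse accuracy. Under the Strong Exponential Time Hypothesis, both exponents are optimal for every fixed $m\ge3$. Thus pessimism *squares* the cost of planning, and a single uncertain transition is enough to cause this. For planners that output an explicit hierarchy of subplans, the separation is unconditional.

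## 1 INTRODUCTION

An agent that estimates its environment from data must decide how to treat its uncertainty. To explore, it plans for the most favorable transitions consistent with the data. To act safely, it plans for the least favorable ones. In a tabular MDP these two dynamic programs differ only in the order in which next states are sorted.

Hierarchy changes the scale of the problem. The paper *Provable Benefits of Deep Hierarchical RL* [DHRL] introduced the hierarchical MDP (hMDP), in which each step of one level contains a whole episode of the level below. The lower episode affects the upper level only through its *endstate*, and the number of endstates is regarded as a constant. That paper builds confidence sets level by level and obtains regret that scales with the sum of the sizes of the levels. Its optimistic planning step, however, still runs over the product of their state spaces.

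How much computation does it take to act on these confidence sets, and does it matter whether the agent is optimistic or pessimistic? Existing decomposition methods solve each subproblem on a mesh of exit values. Applied level by level with $m$ endstates, a uniform mesh costs about $H^{m-1}$ for either attitude.

We determine the exact exponents, and they differ.

| Planning problem | Time, up to polynomial factors | Exponent is optimal under SETH even with |
|---|---|---|
| Optimistic | $H^{(m-2)/4}$ | no uncertain transition |
| Pessimistic | $H^{(m-2)/2}$ | one uncertain transition |

With three endstates the costs are $H^{1/4}$ and $H^{1/2}$, so both grow more slowly than the length of one episode. The gap comes from convexity. The optimistic value of a subtask is convex in the values of its endstates, which lets us store it at a coarser resolution. One worst-case transition at the lowest level can destroy this convexity at the levels above it.

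**Organization.** Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 gives the algorithm and the theorems. Section 5 outlines the proofs, and Section 6 lists open directions. Appendices A and B contain the full proofs.

## 2 RELATED WORK

Optimistic planning over $\ell_1$ confidence sets is the extended value iteration of Jaksch et al. (2010). Its pessimistic counterpart is robust dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005). On an hMDP, both would enumerate the product state space.

Much of the theory of hierarchical RL concerns samples ([DHRL]; Jonsson et al., 2026). On the computational side, Hauskrecht et al. (1998) and Parr (1998) cache local policies indexed by exit values, an idea we also use. The closest work is Wen et al. (2020), who give conditions under which planning with a set of exit profiles is efficient and near-optimal. Junges & Spaan (2022) treat hierarchies with locally optimal subpolicies. Watanabe et al. (2024) compose approximate Pareto curves, obtaining sound bounds without an a priori error guarantee. With unbounded recursion and several exits, planning is undecidable (Etessami & Yannakakis, 2015). We know of no earlier tight running-time exponent for hMDPs, and no separation between the two attitudes in this model.

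Several of our tools have clear precedents. The square-root saving from convexity is due to Dudley (1974) and Bronshteyn & Ivanov (1975). Arya et al. (2018) combine it with polylogarithmic queries and nested binary search. Lemma A.3 produces an accuracy certificate in the spirit of Nemirovski et al. (2010). Charging errors to variance follows Azar et al. (2013), and we implement it with exponential utility (Howard & Matheson, 1972). The lower bounds use the Subset Sum theorem of Abboud et al. (2019), the embedding of linear maps into stochastic matrices (Turakainen, 1969), and classical majority amplification.

## 3 PRELIMINARIES

### 3.1 DEEP HIERARCHICAL MDP

We use the dynamics of [DHRL]. Level $\ell\in[L]$ has states $\mathcal S_\ell$, actions $\mathcal A_\ell$ and horizon $H_\ell\ge2$. We include the step counter in the state, so $\mathcal S_\ell$ has $H_\ell$ layers and each transition moves to the next layer. The last layer is the set $\mathcal S'_\ell$ of endstates, and $|\mathcal S'_\ell|\le m$. Write $T_0=1$, $T_\ell=H_1\cdots H_\ell$ and $H=T_L$.

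A level-0 episode is one time step and has one dummy endstate. A level-$\ell$ episode first draws $s_1$ from an initial distribution. For $h=1,\dots,H_\ell$, it stays at $s_h$ while a fresh level-$(\ell-1)$ episode is played, ending in some $z_h$. If $h<H_\ell$, the agent then chooses $a_h$, and
$$s_{h+1}\sim P_\ell(\cdot\mid s_h,a_h,z_h).$$

An arbitrary reward on the product space would itself have exponential description length, so we assume additive rewards. Level $\ell$ pays $\bar r_\ell(s)\ge0$ for each time step spent at $s$, and $r_\ell(s,a,z)\ge0$ when it acts. We normalize so that
$$\sum_\ell\max\bar r_\ell+\max_\ell\max r_\ell\le1.$$
In a level-$\ell$ episode, $Z=s_{H_\ell}$ denotes the endstate, and $R\in[0,T_\ell]$ denotes the total reward paid by levels $1,\dots,\ell$.

### 3.2 CONFIDENCE SETS

Each transition distribution is known only to lie in a set
$$U_\ell(s,a,z)=\{p:\|p-\hat P_\ell(\cdot\mid s,a,z)\|_1\le\beta_\ell(s,a,z)\}$$
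of distributions on the next layer. The initial distribution has a set $U^0_\ell$ of the same form. As in extended value iteration and robust dynamic programming, *nature* chooses from the relevant set afresh at every draw.

The agent's policy $\pi$ and nature's strategy $\nu$ may depend on the whole history. For a level-$L$ episode, define
$$V^+(\pi)=\sup_\nu\mathbf E_{\pi,\nu}R,\qquad V^-(\pi)=\inf_\nu\mathbf E_{\pi,\nu}R,\qquad V^\pm=\sup_\pi V^\pm(\pi).$$
When all radii vanish, $V^+=V^-$ is the ordinary optimal value.

### 3.3 PLANNING OBJECTIVE

A level-$\ell$ *plan* $o$ specifies:

- a pointer to a level-$(\ell-1)$ plan for each state $s$;
- an action for each pair $(s,z)$;
- a member of $U_\ell^0$ and of each $U_\ell(s,a,z)$.

There is one trivial level-0 plan. Following the pointers gives a policy $\pi_o$ and a strategy $\nu_o$ for nature. The *size* of $o$ is the number of distinct plans reachable from it.

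Let $n$ be the bit length of the input, whose numbers are rational. Note that $L\le\log_2H\le n$. Given $\epsilon\in(0,1)$, the goal is to output a number $c$ and a plan $o$ such that
$$|c-V^\pm|\le\epsilon H,\qquad V^\pm(\pi_o)\ge V^\pm-\epsilon H.\tag{1}$$
Throughout, $m\ge2$ is fixed and $d=m-2$. Hidden constants and degrees of polynomials may depend on $m$.

## 4 ALGORITHM

### 4.1 BOTTOM-UP PLANNING WITH TABLES

For each level we build a *table*. A query is a vector $v\in\mathbb R^m$ of endstate values. The answer is a plan together with an estimate $c_\ell(v)$ of the value of $R+v(Z)$. If a level has fewer than $m$ endstates, we pad its queries by repeating a coordinate. The level-0 table returns the value of its only endstate.

**Backups.** Given table $\ell-1$, the *backup at $v$* computes, from the last layer to the first,
$$\begin{aligned}
w_s(z)&=\begin{cases}v(s),&s\in\mathcal S'_\ell,\\ \max_a\big[r_\ell(s,a,z)+\operatorname{opt}_{p\in U_\ell(s,a,z)}p\cdot V\big],&\text{otherwise},\end{cases}\\
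V(s)&=T_{\ell-1}\bar r_\ell(s)+c_{\ell-1}(w_s).
\end{aligned}\tag{2}$$
Here opt is max in optimistic mode and min in pessimistic mode. The backup returns $c=\operatorname{opt}_{p\in U^0_\ell}p\cdot V$. It also returns the plan formed by the optimizers and by the plans that table $\ell-1$ supplied.

**Parameters.** Let $C_0=C_0(m)$ be a large constant. Let $\tau$ be the largest power of two not exceeding $\epsilon/(C_0L^2)$. Let $\delta_\ell$ be the largest power of four not exceeding $\tau\sqrt{T_\ell/H}$. Put
$$M=10LH,\qquad D_\ell=3(L-\ell)H.$$
For a power of two $\xi\le1$, define the floating-point grid
$$\Gamma_\xi=\{2^k(1+j\xi):k,j\in\mathbb Z,\ 0\le j<1/\xi\}\cap[\tau,M].$$
Consecutive points of this grid have ratio at most $1+\xi$.

Write $\operatorname{sp}(v)=\max v-\min v$. Table $\ell$ accepts queries with $\operatorname{sp}(v)\le D_\ell$. The *gaps* of a vector are the differences between its consecutive sorted coordinates. Given a query $v$, we obtain $\tilde v$ by adding $(k-1)\tau$ to its $k$-th smallest coordinate for each $k$. Then all gaps of $\tilde v$ are at least $\tau$, and $0\le\tilde v-v\le m\tau$.

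**The pessimistic table.** Run a backup at every vector $u$ such that $\min u=0$, $\operatorname{sp}(u)\le D_\ell+H$, all gaps lie in $\Gamma_{\delta_\ell}$, and the smallest gap lies in $\Gamma_\tau$. Store the plan $o_u$ and the value $c_u$, rounded down to a multiple of $\tau$.

To answer $v$, choose $t\in[1,1+\tau]$ so that the smallest gap of $\tilde v/t$ lies in $\Gamma_\tau$. Rounding all gaps down to $\Gamma_{\delta_\ell}$ gives a stored $u$ with the same ordering of coordinates. Let $\chi$ be the piecewise linear function with $\chi(u_k)=\tilde v_k/t$ and slope 1 outside $[0,\max u]$. Return $o_u$ and the number $t\chi(c_u)$, clipped to $[\min v,\max v+T_\ell]$.

**The optimistic table.** Each stored plan carries a *profile* $f(v)=\rho+q\cdot v$, which records its expected reward $\rho$ and endstate distribution $q$. The profile of a backup is obtained by freezing all choices in (2) and viewing the result as a function of $v$. With $\zeta=\tau/(8mLH)$, round $\rho$ down to a multiple of $\zeta$. Round $q$ to a distribution on $\mathcal S'_\ell$ with entries in $\zeta\mathbb Z$, moving it by at most $2m\zeta$ in $\ell_1$.

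A *box* is a product $\prod_{k=1}^mI_k$ in which:

- one factor is $\{0\}$;
- another factor is a single point of $\pm\Gamma_\tau$;
- the remaining $d$ factors are intervals between consecutive points of $\Gamma_\tau$ or of $-\Gamma_\tau$.

We keep only boxes on which $\operatorname{sp}\le D_\ell+H$, and identify each with $[0,1]^d$ by rescaling coordinates. For every box and every power of two $W\in[1,2M]$, build the structure of Lemma A.4 with $\theta=\sqrt{\delta_\ell}$. Its oracle returns $f_w/W$, where $f_w$ is the rounded profile of the backup at $w$.

To answer $v$, do the following for every $i\in[m]$. Let $j\ne i$ minimize $|\tilde v_j-\tilde v_i|$. Choose $t\in[1,1+\tau]$ so that
$$y=(\tilde v-\tilde v_i\mathbf 1)/t$$
has $y_j\in\pm\Gamma_\tau$. Take a box containing $y$ with $I_i=\{0\}$ and $I_j=\{y_j\}$, and query its structures at $y$ for all $W$. Among all profiles found, return the largest value $f(v)$ and the corresponding plan.

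---

**Algorithm 1** Bottom-up hierarchical planning

1. **Input:** an hMDP with confidence sets, an accuracy $\epsilon$, and a mode.
2. **For** $\ell=1,\dots,L$: build table $\ell$ for this mode, using table $\ell-1$ in the backups.
3. **Return** the answer of table $L$ to $v=0$.

---

### 4.2 GUARANTEES AND MATCHING LOWER BOUNDS

**Theorem 4.1.** *Algorithm 1 is deterministic and achieves (1). It uses*
$$H^{(m-2)/4}\operatorname{poly}(n,1/\epsilon)$$
*bit operations in optimistic mode, and*
$$H^{(m-2)/2}\operatorname{poly}(n,1/\epsilon)$$
*in pessimistic mode. In optimistic mode we also have $\mathbf E_{\pi_o,\nu_o}R\ge V^+-\epsilon H$.*

The last guarantee is what exploration requires. Suppose the true model lies in the confidence sets. At a draw with radius $\beta$, it differs from $\nu_o$ by at most $\beta$ in total variation. By coupling, the true suboptimality of $\pi_o$ is at most $\epsilon H+H\,\mathbf E\sum\beta$, where the sum runs over the draws of one episode. The second term is a sum of bonuses of the kind bounded in [DHRL].

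The Strong Exponential Time Hypothesis (SETH) states that for every $\alpha>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\alpha)N})$.

**Theorem 4.2.** *Assume SETH, and fix $m\ge3$ and $\alpha\in(0,1)$.*

1. *No algorithm estimates $V^+$ within $H/20$ in time $H^{(1-\alpha)(m-2)/4}\operatorname{poly}(n)$, even when all radii are zero.*
2. *No algorithm estimates $V^-$ within $H/20$ in time $H^{(1-\alpha)(m-2)/2}\operatorname{poly}(n)$, even when only one radius is nonzero.*

*Both statements hold with the number of states and actions per level bounded in terms of $m$ and $\alpha$.*

For algorithms that write down a plan, the separation needs no hypothesis.

**Theorem 4.3.** *Fix $m\ge3$ and $\alpha\in(0,1)$. There are instances with arbitrarily large $H$, with $n=\operatorname{polylog}H$ and one nonzero radius, in which every plan satisfying $V^-(\pi_o)\ge V^--H/20$ has size at least $H^{(1-\alpha)(m-2)/2}$.*

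## 5 PROOF SKETCH

A query has only $m-2$ coordinates that need high precision. Adding a constant to $v$ does not change the best plan. Rescaling $v$ by $1+\tau$ is equivalent to slightly rescaling the rewards inside the episode, which costs only $O(\tau T_\ell)$.

For the remaining coordinates, relative precision $\delta\approx\tau\sqrt{T_\ell/H}$ suffices. One call loses about $\delta$ times the standard deviation of its outcome. There are $H/T_\ell$ calls, and their variances sum to $O(H^2)$, so the total loss is $O(\tau H)$. We make this precise by measuring outcomes with an exponential utility whose risk aversion increases slightly at each level. A grid at this precision has about $\delta^{-(m-2)}$ points, which gives the pessimistic bound.

In optimistic mode each plan gives an affine lower bound on the value, so mesh $\sqrt\delta$ suffices. The difficulty is that each table is built from an approximate table below it. Multiplying the inherited error by a constant at every level would change the exponent of $H$. Lemma A.4 passes the inherited error on unchanged and adds only its own.

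For the lower bounds, the agent commits to a subset of integers while descending the hierarchy. The endstate distribution then computes a residual $t\in\mathbb R^{m-2}$ on the way back up. This residual is zero exactly when the subset has the required sum. Without uncertainty we can compute $-\|t\|_2^2$. With one uncertain transition, nature computes a multiple of $-\|t\|_\infty$. Amplifying a signal $\gamma$ takes horizon about $\gamma^{-2}$, so the linear signal encodes the same instance with the square root of the horizon.

## 6 CONCLUSION

For deep hMDPs with additive rewards and a fixed number of endstates, we determined the horizon exponents of optimistic and pessimistic planning under SETH. The second is twice the first. Two questions remain open.

**Static Uncertainty.** Our nature chooses a transition at every visit. If it must fix one model for the whole episode, the agent can learn that model while playing, and our pessimistic bounds do not apply.

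**Dependence on Accuracy.** We have not optimized the power of $1/\epsilon$. The joint dependence on $H$ and $\epsilon$ matters in online learning, where the required accuracy increases over time.

## REFERENCES

- [DHRL] *Provable Benefits of Deep Hierarchical RL.* Manuscript.
- Abboud, Bringmann, Hermelin, Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. SODA, 2019.
- Arya, da Fonseca, Mount. Approximate convex intersection detection with applications to width and Minkowski sums. ESA, 2018.
- Azar, Munos, Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- Bronshteyn, Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- Etessami, Yannakakis. Recursive Markov decision processes and recursive stochastic games. *JACM*, 2015.
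- Hauskrecht, Meuleau, Kaelbling, Dean, Boutilier. Hierarchical solution of Markov decision processes using macro-actions. UAI, 1998.
- Howard, Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.
- Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- Jaksch, Ortner, Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Jonsson, Kaufmann, Tedeschi, Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.
- Junges, Spaan. Abstraction-refinement for hierarchical probabilistic models. CAV, 2022.
- Nemirovski, Onn, Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- Nilim, El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. UAI, 1998.
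- Turakainen. Generalized automata and stochastic languages. *Proc. AMS*, 1969.
- Watanabe, van der Vegt, Hasuo, Rot, Junges. Pareto curves for compositionally model checking string diagrams of MDPs. TACAS, 2024.
- Wen, Precup, Ibrahimi, Barreto, Van Roy, Singh. On efficiency in hierarchical reinforcement learning. NeurIPS, 2020.

# A PROOF OF THEOREM 4.1

## A.1 NOTATION

For $\lambda>0$ and a bounded random variable $X$, let
$$\phi_\lambda(X)=-\lambda^{-1}\log\mathbf Ee^{-\lambda X}.$$
This quantity is monotone in $X$, nonincreasing in $\lambda$, and commutes with adding constants. For $t\ge1$,
$$\phi_\lambda(tX)=t\phi_{t\lambda}(X)\le t\phi_\lambda(X).\tag{3}$$

Let $X=R+v(Z)$. An answer $(c,o)$ to $v$ is *$(\lambda,\eta)$-valid* if the following holds.

- In optimistic mode, $\phi_\lambda(X-c)\le\eta$ under every pair $(\pi,\nu)$.
- In pessimistic mode, $\phi_\lambda(X-c)\le\eta$ under every pair $(\pi,\nu_o)$, and $\phi_\lambda(c-X)\le\eta$ under every pair $(\pi_o,\nu)$.

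Put
$$\kappa=\tau/H,\qquad\lambda_\ell=(\ell+1)\kappa,\qquad\eta_\ell=C_1\ell\tau T_\ell.$$
We will prove the following by induction on $\ell$.

**Invariant.** *Every answer of table $\ell$ is $(\lambda_\ell,\eta_\ell)$-valid, and its value lies in $[\min v,\max v+T_\ell]$.*

The invariant is trivial for $\ell=0$. The constants hidden below depend only on $m$. We choose $C_1$ to dominate them. We then choose $C_0$ large enough that
$$\lambda_LM\le\tfrac18,\qquad(6L+2m)\tau\le1,\qquad2(C_1+1)L\tau\le\epsilon.$$
In particular, $H_\ell\eta_{\ell-1}\le T_\ell$. The definition of $\delta_\ell$ gives
$$\delta_\ell\le\tau,\qquad\delta_\ell^2/\kappa\le\tau T_\ell.\tag{4}$$

## A.2 LEMMAS AND PROOF OF THE THEOREM

We first show how a small increase in risk aversion pays for approximation errors.

**Lemma A.1.** *Suppose $|X|,|Y|\le M$ and $(\lambda+\kappa)M\le1/8$.*

*(a) We have $\phi_{\lambda+\kappa}(X)\le\phi_\lambda(X)-\frac\kappa4\operatorname{Var}X$.*

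*(b) Let $\omega=e^{-\lambda X}/\mathbf Ee^{-\lambda X}$. Then $\omega\in[\frac12,2]$ and*
$$\phi_\lambda(X+Y)\ge\phi_\lambda(X)+\mathbf E[\omega Y]-\lambda\mathbf EY^2.$$

*(c) If $\phi_\lambda(X)\le0$, $0\le\delta\le1$ and $8\delta^2/\kappa\le M$, then $\phi_{\lambda+\kappa}(X+\delta|X|)\le8\delta^2/\kappa$.*

*Proof.* Tilt the distribution by $e^{-\mu(X+sY)}$, where $0\le\mu\le\lambda+\kappa$ and $0\le s\le1$. The resulting density lies in $[e^{-1/2},e^{1/2}]\subset[\frac12,2]$. Since $\operatorname{Var}X=\min_c\mathbf E(X-c)^2$, tilting changes variances by a factor of at most two.

For (a), let the subscript $\mu$ denote tilting by $e^{-\mu X}$. Then $\phi_\mu(X)=\int_0^1\mathbf E_{s\mu}X\,ds$. Hence
$$\partial_\mu\phi_\mu(X)=-\int_0^1s\operatorname{Var}_{s\mu}X\,ds\le-\tfrac14\operatorname{Var}X.$$

For (b), the function $s\mapsto\phi_\lambda(X+sY)$ has derivative $\mathbf E[\omega Y]$ at zero. Its second derivative is $-\lambda$ times a tilted variance of $Y$, and so is at least $-2\lambda\mathbf EY^2$. Apply Taylor's theorem.

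For (c), let $g_\mu(x)=\int_0^xe^{-\mu s}ds$. Then $\phi_\mu(X)\le\xi$ is equivalent to $\mathbf Eg_\mu(X-\xi)\le0$. For $|x|\le3M$ and $0<\mu\le\lambda+\kappa$, we have $g'_\mu(x)\in[\frac12,2]$ and $\partial_\mu g_\mu(x)\le-x^2/4$. So for $\xi=8\delta^2/\kappa$ and $|x|\le M$,
$$g_{\lambda+\kappa}(x+\delta|x|-\xi)\le g_\lambda(x)-\tfrac\kappa4x^2+2\delta|x|-\tfrac\xi2\le g_\lambda(x).$$
Taking expectations proves (c). $\square$

Next we bound the error that a backup inherits.

**Lemma A.2.** *Assume the invariant at level $\ell-1$, and let $\operatorname{sp}(v)\le D_\ell+H$. The backup at $v$ makes only admissible queries. After rounding, it is $(\lambda_{\ell-1},\eta')$-valid, where $\eta'=H_\ell\eta_{\ell-1}+\tau\le2T_\ell$.*

*Proof.* Each layer of (2) adds at most $2T_{\ell-1}$ to the largest value and never lowers the smallest. All values therefore lie in $[\min v,\max v+2T_\ell]$. Thus $\operatorname{sp}(w_s)\le D_\ell+3H=D_{\ell-1}$.

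Let $R_h$ be the reward of the $h$-th lower episode, and let $c$ be the unrounded value. Telescoping gives
$$\begin{aligned}R+v(Z)-c={}&[V(s_1)-c]+\sum_{h<H_\ell}\big[r_\ell(s_h,a_h,z_h)+V(s_{h+1})-w_{s_h}(z_h)\big]\\&+\sum_{h\le H_\ell}\big[R_h+w_{s_h}(z_h)-c_{\ell-1}(w_{s_h})\big].\end{aligned}$$
Order these terms in time and put $\lambda=\lambda_{\ell-1}$. Consider any pair $(\pi,\nu)$ in optimistic mode, or any pair $(\pi,\nu_o)$ in pessimistic mode.

Each term $Y$ on the first line has nonpositive mean given the past. By Jensen's inequality, $\mathbf E[e^{-\lambda Y}\mid\text{past}]\ge1$. Each term on the second line satisfies $\mathbf E[e^{-\lambda Y}\mid\text{past}]\ge e^{-\lambda\eta_{\ell-1}}$ by the invariant. The tower rule now gives
$$\phi_\lambda(R+v(Z)-c)\le H_\ell\eta_{\ell-1}.$$
Under $(\pi_o,\nu)$ in pessimistic mode, the terms on the first line have nonnegative conditional mean. The same argument then applies with all signs reversed.

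Rounding changes $c$ by at most $\tau$. In optimistic mode this holds because $\zeta+m\zeta\operatorname{sp}(v)\le\tau$. $\square$

The following two lemmas construct the data structure used by the optimistic table.

**Lemma A.3.** *Let $b\in\{1,2\}$, let $\theta\le1/2$ be a power of two, and let $G$ be any map from $\{0,\theta,\dots,b\}^d$ to $\mathbb Q^d$. With $O(\log^d(1/\theta))$ evaluations of $G$, one can find a distribution on at most $2^d$ grid points $x$ such that*
$$\mathbf E[G_k(x)(x_k-y)]\le\theta\,\mathbf E|G_k(x)|\qquad\text{for all }k\le d,\ y\in[0,b].$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. On any slice $x_d=t$, induction gives a distribution satisfying the inequalities for $k<d$. Let $\gamma(t)$ be the mean of $G_d$ under this distribution.

If $\gamma(0)\ge0$, return the distribution for $t=0$. If $\gamma(b)\le0$, return the one for $t=b$. In both cases the left side for $k=d$ is nonpositive.

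Otherwise, bisection finds $t$ with $\gamma(t)<0\le\gamma(t+\theta)$. Mix these two distributions so that $\mathbf EG_d=0$. Then
$$\mathbf E[G_d(x)(x_d-y)]=\mathbf E[G_d(x)(x_d-t)]\le\theta\,\mathbf E|G_d(x)|.$$
The other inequalities are preserved by mixing. $\square$

**Lemma A.4.** *Suppose an oracle returns, for each rational $w\in[0,1]^d$, an affine function $f_w$ with $\|\nabla f_w\|_\infty\le M$. Let $\theta\le1/2$ be a power of two. With $O(\theta^{-d}\log^d(M/\theta))$ oracle calls, one can build a structure with the following property.*

*Given $y\in[0,1]^d$, it uses $O(\log^d(1/\theta))$ lookups to return one of the oracle's functions $f$. Whenever $c\in\mathbb R$ and $g\in[0,1]^d$ satisfy*
$$f_w(w)\ge c+\langle g,w-y\rangle-\tfrac12\|w-y\|_2^2\quad\text{for all }w,\tag{5}$$
*we have $f(y)\ge c-d\theta^2$.*

*Proof.* For each $x\in\{0,\theta,\dots,2\}^d$, apply Lemma A.3 on $[0,1]^d$ to the map $w\mapsto\nabla f_w+w-x$. Use as mesh the largest power of two not exceeding $\theta^2/(2M+4)$. This gives a distribution $\alpha_x$ such that, for every $y\in[0,1]^d$,
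$$\mathbf E_{\alpha_x}\langle\nabla f_w+w-x,w-y\rangle\le d\theta^2/2.\tag{6}$$
Store its mean $\bar w_x$ and the functions $f_w$ for $w$ in its support.

Given $y$, apply Lemma A.3 on $[0,2]^d$ with mesh $\theta$ to the map $x\mapsto\Delta_x=\bar w_x-y$. The points in the resulting support carry at most $4^d$ stored functions. Return the one that is largest at $y$.

Assume (5), and put $x^*=y+g\in[0,2]^d$. By (6), then (5) and Jensen's inequality,
$$\begin{aligned}\mathbf E_{\alpha_x}f_w(y)&\ge\mathbf E_{\alpha_x}\big[f_w(w)+\langle w-x,w-y\rangle\big]-d\theta^2/2\\&\ge c+\tfrac12\|\Delta_x\|_2^2-\langle\Delta_x,x-x^*\rangle-d\theta^2/2.\end{aligned}$$
The distribution of $x$ found by the query satisfies
$$\mathbf E\langle\Delta_x,x-x^*\rangle\le\theta\,\mathbf E\|\Delta_x\|_1\le\tfrac12\mathbf E\|\Delta_x\|_2^2+d\theta^2/2.$$
So a weighted average of the candidate values at $y$ is at least $c-d\theta^2$, and hence so is their maximum. $\square$

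We can now carry out the induction in both modes. In the next two proofs, write $T=T_\ell$, $\delta=\delta_\ell$ and $\lambda=\lambda_{\ell-1}$, and take $\eta'$ from Lemma A.2.

**Lemma A.5.** *The pessimistic table preserves the invariant.*

*Proof.* Fix a query $v$, with $t,u,\chi$ as in Section 4.1. Put
$$Y=R+u(Z)-c_u,\qquad X=\frac{R+v(Z)-t\chi(c_u)}t.$$
All slopes of $\chi$ lie in $[1,1+\delta]$. Therefore
$$|X-Y|\le\tau T+m\tau+\delta|u(Z)-c_u|\le\delta|Y|+(m+2)\tau T.\tag{7}$$

Under any pair $(\pi,\nu_{o_u})$, Lemma A.2 shows that $Y'=Y-\eta'$ satisfies $\phi_\lambda(Y')\le0$. Also $|Y'|\le\operatorname{sp}(u)+4T\le M$. By (7),
$$X\le Y'+\delta|Y'|+\eta'+(m+4)\tau T.$$
Lemma A.1(c), together with (3) and (4), gives
$$\phi_{\lambda_\ell}(tX)\le(1+\tau)\big(\eta'+(m+12)\tau T\big)\le H_\ell\eta_{\ell-1}+O(\tau T)\le\eta_\ell.$$
Under $(\pi_{o_u},\nu)$, apply the same argument to $-X$ and $-Y$. Thus the unclipped answer is valid.

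The variable $R+v(Z)$ always lies in the clipping interval. If clipping occurs, it makes one validity inequality trivial and can only help the other. $\square$

**Lemma A.6.** *The optimistic table preserves the invariant.*

*Proof.* By induction, every level-$\ell$ profile satisfies
$$0\le\rho\le T\sum_{i\le\ell}\max\bar r_i+(T-1)\max_i\max r_i\le T.\tag{8}$$
So the answer lies in the required range.

Fix a query $v$ and a pair $(\pi,\nu)$. Let $p$ be the distribution of $Z$, and choose $i$ with $p_i\ge1/m$. Consider the number $t$, the vector $y$ and the box that the query uses for this $i$. Each factor of the box has length $|I_k|\le\tau|y_k|$. On the box we therefore have
$$\operatorname{sp}\le(1+2\tau)(D_\ell+m\tau)\le D_\ell+H,$$
so the box was kept.

Put $X=R+y(Z)$ and $\sigma^2=\mathbf E\,y(Z)^2$. Let $W$ be the least power of two that is at least $\max(1,\sigma)$. Since $y_i=0$, we have $\operatorname{Var}y(Z)\ge(\mathbf E\,y(Z))^2/m$. Hence $\sigma^2\le(m+1)\operatorname{Var}y(Z)$, and
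$$W=O\big(\sqrt{\operatorname{Var}X}+T\big).\tag{9}$$

For $w$ in the box, let $\hat w\in[0,1]^d$ denote its rescaled coordinates. Lemmas A.2 and A.1(b) give
$$f_w(w)\ge\phi_\lambda(X)-\eta'+\sum_k\mathbf E[\omega\mathbf 1_{Z=k}]\,|I_k|(\hat w_k-\hat y_k)-\lambda\sum_kp_k|I_k|^2(\hat w_k-\hat y_k)^2,$$
where the sums run over the $d$ free coordinates. Each linear coefficient is nonnegative and at most $2\tau p_k|y_k|\le\sigma\le W$. Each quadratic coefficient satisfies $\lambda p_k|I_k|^2\le\lambda\sigma^2\le W/2$.

After division by $W$, this gives (5). The slopes of $f_w/W$ in rescaled coordinates are at most $M$. So Lemma A.4 finds a profile $f$ with
$$f(y)\ge\phi_\lambda(X)-\eta'-d\delta W.$$
By (9), the AM–GM inequality and (4),
$$d\delta W\le\tfrac\kappa4\operatorname{Var}X+O(\delta^2/\kappa+\delta T)\le\tfrac\kappa4\operatorname{Var}X+O(\tau T).$$
Lemma A.1(a) now yields $f(y)\ge\phi_{\lambda_\ell}(X)-\eta'-O(\tau T)$.

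It remains to undo the normalization. We have $f(ty)=tf(y)-(t-1)\rho$. By (3) and $R\ge0$, we also have $t\phi_{\lambda_\ell}(X)\ge\phi_{\lambda_\ell}(R+ty(Z))$. Add $\tilde v_i$, and use $0\le\tilde v-v\le m\tau$ and $\eta'\le2T$. This gives
$$f(v)\ge\phi_{\lambda_\ell}(R+v(Z))-H_\ell\eta_{\ell-1}-O(\tau T)\ge\phi_{\lambda_\ell}(R+v(Z))-\eta_\ell.$$
The table tries every $i$ and $W$, so its answer is at least $f(v)$. $\square$

*Proof of Theorem 4.1.* Let $(c,o)$ be the output, and let $E=(C_1+1)L\tau H\le\epsilon H/2$. For any $X$ with range of length at most $H$, Hoeffding's lemma gives $\mathbf EX\le\phi_{\lambda_L}(X)+\lambda_LH^2/8$. In pessimistic mode, the invariant therefore yields
$$c-E\le V^-(\pi_o)\le V^-\le c+E.$$

In optimistic mode it yields $V^+\le c+E$. To bound the true value of $o$, compare each stored level-$\ell$ profile $(\rho,q)$ with the true profile $(\rho^*,q^*)$ of its plan. Let $e_\ell$ be the largest value of
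$$\max\{\|q-q^*\|_1,\ |\rho-\rho^*|/T_\ell\}.$$

Before rounding, the two profiles describe the same level-$\ell$ chain, run with stored and with true lower profiles respectively. These two chains can be coupled to disagree with probability at most $H_\ell e_{\ell-1}/2$. Their total rewards lie in $[0,T_\ell]$, as in (8). When they agree, their rewards differ by at most $T_\ell e_{\ell-1}$. Since $H_\ell\ge2$,
$$e_\ell\le H_\ell e_{\ell-1}+2m\zeta.$$
Thus $e_L\le2m\zeta H\le\tau$, and $\mathbf E_{\pi_o,\nu_o}R\ge c-E$. This proves the accuracy claims.

For the running time, let $\Lambda=\log(M/\tau)$. We have $|\Gamma_\xi|=O(\Lambda/\xi)$ and $1/\delta_\ell\le4\sqrt H/\tau$. The pessimistic table makes
$$O\big(|\Gamma_\tau||\Gamma_{\delta_\ell}|^d\big)=H^{d/2}(\Lambda/\tau)^{O(m)}$$
backups. The optimistic table has $O(|\Gamma_\tau|^{m-1})$ boxes and $O(\Lambda)$ values of $W$. It therefore makes
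$$\delta_\ell^{-d/2}(\Lambda/\tau)^{O(m)}\le H^{d/4}(\Lambda/\tau)^{O(m)}$$
backups.

A backup makes one table query per state, and optimizes over each $\ell_1$ ball by sorting. Stored profiles and values have $O(\Lambda)$ bits. Each answer evaluates an affine function of the query with $O(\Lambda)$-bit coefficients, so bit lengths grow only additively along (2). The mixing in Lemma A.3 has fixed recursion depth. Hence each backup, including its queries, takes $\operatorname{poly}(n,\Lambda)$ bit operations. $\square$

# B PROOFS OF THEOREMS 4.2 AND 4.3

## B.1 BUILDING BLOCKS

The auxiliary notation here is independent of Appendix A. We use the following result.

**Theorem B.1** (Abboud et al., 2019). *Assume SETH. For every $\alpha>0$ there is $\delta>0$ such that Subset Sum with $N$ positive integers and target $J$ cannot be solved in time $O(J^{1-\alpha}2^{\delta N})$.*

Let $\mu$ be the uniform distribution on $[m]$, and let $e_z$ be the point mass at $z$. Identify $\mathbb R^{d+1}$ with the vectors in $\mathbb R^m$ that sum to zero, by dropping the last coordinate. Put $\kappa=1/(6m^3)$. We stack the following levels from bottom to top.

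**Source level.** This level has horizon 2 and one action. Its single transition draws an endstate from a distribution $\mu+x$. In the *exact* construction, $x=0$. In the *uncertain* construction, nature chooses $x$ with $\|x\|_1\le1/m$, the norm being taken in $\mathbb R^m$. All other radii are zero.

**Affine levels.** The $j$-th of these $k$ levels has horizon 3 and a menu of affine maps $F(x)=Ax+b$ on $\mathbb R^{d+1}$. All coefficients are at most $2m$ in absolute value. The first action selects $F$, and the middle state records it. After the middle lower episode ends in $z$, the endstate is drawn, regardless of the action, from
$$\mu+\kappa A(e_z-\mu)+\kappa^jb.$$
Every coordinate of the perturbation is at most $6m^2\kappa=1/m$ in absolute value, so this is a distribution. If $z$ has distribution $\mu+\kappa^{j-1}x$, the endstate has distribution $\mu+\kappa^jF(x)$.

**Test level.** This level has horizon 2 and a parameter $\Delta\in(0,1]$. Put $\gamma=\kappa^k\Delta/8$. After its first lower episode ends in $z$, it moves to *success* with probability $\frac12+\gamma+\frac14(e_z-\mu)_{d+1}$, and otherwise to *failure*.

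Within a test episode, call a source episode *decisive* if the test level is in its first layer and every affine level is in its middle layer. There is exactly one decisive episode. When it starts, the maps $F_1,\dots,F_k$ are already recorded, and nature can see them. Conditional on this history and on nature's choice $x$, the test succeeds with probability
$$\tfrac12+\gamma+2\gamma s/\Delta,\qquad\text{where }s=(F_k\circ\cdots\circ F_1(x))_{d+1}.\tag{10}$$

The next lemma turns a small bias in the test into a large difference in value.

**Lemma B.2.** *Fix $\alpha\in(0,1)$ and let $0<\gamma\le1/8$. One can add levels of size $O_\alpha(1)$ above the test, multiplying the horizon by $O_\alpha(\gamma^{-2-\alpha})$, so that the following holds under any $(\pi,\nu)$.*

- *If each test succeeds with probability at least $\frac12+\gamma$ given the past, then $\mathbf ER\ge H/3$.*
- *If each test succeeds with probability at most $\frac12-\gamma$ given the past, then $\mathbf ER\le H/6$.*

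*Proof.* For odd $b>9$, a majority level has horizon $b+1$. It counts the successes among its first $b$ lower episodes and ends in the majority outcome. Let
$$\psi(x)=\Pr[\operatorname{Bin}(b,\tfrac12+x)>b/2]-\tfrac12.$$
This function is odd and increasing. For $0\le x\le1/(2\sqrt b)$,
$$\psi'(x)=b\binom{b-1}{(b-1)/2}2^{-(b-1)}(1-4x^2)^{(b-1)/2}\ge\sqrt{b/2}\cdot\tfrac12\ge\sqrt b/3.$$
Thus $\psi(x)\ge\min(\sqrt b\,x/3,\,1/6)$ for $x\in[0,\frac12]$.

Use $\lceil\log(1/\gamma)/\log(\sqrt b/3)\rceil$ majority levels. By stochastic comparison with independent trials, the final success probability is at least $2/3$ in the first case and at most $1/3$ in the second. Choosing $b$ with $\log(b+1)\le(2+\alpha)\log(\sqrt b/3)$ gives the stated horizon.

Finally, add a top level of horizon 2 whose second state records the outcome of its first lower episode. It pays 1 per time step in the success state, and all other rewards are zero. Then $\mathbf ER$ equals $H/2$ times the success probability. $\square$

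## B.2 PROOF OF THEOREM 4.2

Take a Subset Sum instance and discard the items larger than $J$. Put $B=\lceil(J+1)^{1/d}\rceil$, and write item $i$ in base $B$ as a vector $x_i\in\{0,\dots,B-1\}^d$.

A subset has sum $J$ exactly when its vector sum $y\in\{0,\dots,NB-1\}^d$ satisfies $\sum_jy_jB^{j-1}=J$. There are at most $N^{d-1}$ such vectors. Indeed, each coordinate is determined modulo $B$ by the earlier ones, and the last is determined exactly. We enumerate these vectors and build one hMDP for each.

Put
$$t_\varnothing=-\frac y{NB},\qquad t_I=t_\varnothing+\sum_{i\in I}\frac{x_i}{NB}.$$
Either $t_I=0$ or $\|t_I\|_\infty\ge1/(NB)$.

Split the items into blocks of at most $g$, where $g$ is a constant chosen below. Use $k=\lceil N/g\rceil+1$ affine levels. The first has a single map. Each of the others corresponds to a block, and has one map for each subset sum $\xi$ of the vectors $x_i/(NB)$ in that block. Writing points of $\mathbb R^{d+1}$ as $(u,s)$ with $u\in\mathbb R^d$, we use the following maps.

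| | Exact construction | Uncertain construction |
|---|---|---|
| First map | $(t_\varnothing,\ -\lVert t_\varnothing\rVert_2^2)$ | $(u,\ \langle u,t_\varnothing\rangle)$ |
| Map for $\xi$ | $(u+\xi,\ s-2\langle u,\xi\rangle-\lVert\xi\rVert_2^2)$ | $(u,\ s+\langle u,\xi\rangle)$ |
| Final $s$ for subset $I$ | $-\lVert t_I\rVert_2^2$ | $\langle u,t_I\rangle$ |
| $\Delta$ | $(NB)^{-2}$ | $(2mNB)^{-1}$ |

Suppose some $t_I$ is zero. The agent always selects this $I$, so $s=0$ whatever nature does. By (10) and Lemma B.2, the value is at least $H/3$.

Suppose no $t_I$ is zero. In the exact construction, $s\le-\Delta$ always. In the uncertain construction, nature sees $I$ at the decisive episode and picks a coordinate $j$ maximizing $|(t_I)_j|$. It transfers mass $1/(2m)$ between endstates $j$ and $m$, in the direction that gives
$$s=-\|t_I\|_\infty/(2m)\le-\Delta.$$
In both constructions, (10) and Lemma B.2 show that the value is at most $H/6$. An estimate within $H/20$ therefore distinguishes the two cases.

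Let $q=2$ for the exact construction and $q=1$ for the uncertain one. Then $n=\operatorname{poly}(N,\log J)$ and
$$H=O_\alpha(3^k\gamma^{-2-\alpha})\le2^{O(N/g)}\operatorname{poly}(N)\,B^{q(2+\alpha)}.$$
The constant in $O(N/g)$ depends only on $m$.

Suppose an algorithm runs in time $H^{(1-\alpha)d/(2q)}\operatorname{poly}(n)$. We have $B^d=O(J)$ and $(1-\alpha)(1+\alpha/2)\le1-\alpha/2$. So this algorithm solves Subset Sum in time
$$J^{1-\alpha/2}\,2^{O(N/g)}\operatorname{poly}(N,\log J).$$
Take $\delta$ from Theorem B.1 applied to $\alpha/4$. For large enough $g$, this time is $O(J^{1-\alpha/4}2^{\delta N})$, contradicting SETH. The number of states and actions per level depends only on $m$ and $\alpha$. $\square$

## B.3 PROOF OF THEOREM 4.3

We modify the uncertain construction by making the target random. Let $B=2^{gj}$ and $\mathcal G=\{0,1/B,\dots,(B-1)/B\}^d$. Use $k=2j+1$ affine levels and $\Delta=1/(2mB)$.

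The first affine level maps $(u,s)$ to $(u,0)$. The next $j$ levels let the agent choose the $j$ digit vectors, in base $2^g$, of a point $t\in\mathcal G$. In the last $j$ levels, the middle state is drawn uniformly at random, and these states give the digit vectors of a uniform point $y\in\mathcal G$. Using the maps $(u,s)\mapsto(u,s\pm\langle u,\xi\rangle)$, where $\xi$ is a digit vector times its place value, we obtain
$$s=\langle u,t-y\rangle.$$
Apply Lemma B.2 with $\gamma/2$ in place of $\gamma$.

The random levels lie above the agent's levels. The agent can therefore observe $y$ and play $t=y$, which gives $V^-\ge H/3$.

Now consider a plan for the highest of the agent's $j$ levels. At each of these levels, the selected digit depends only on the current plan and on the endstate of the first lower episode. So this plan can produce at most $m^j$ points $t$.

Suppose a full plan $o$ has size at most $B^d/(4m^j)$. Then all the points it can produce lie in a fixed set of at most $B^d/4$ elements. In each test, the fresh point $y$ lies outside this set with probability at least $3/4$. Nature can then force $s\le-\Delta$, and it can always force $s\le0$. By (10), each test succeeds with conditional probability at most $\frac12-\frac\gamma2$. Hence
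$$V^-(\pi_o)\le H/6<V^--H/20.$$

Finally, $3^k\le H\le O_\alpha(2^{O(j)}B^{2+\alpha})$, and $n=\operatorname{poly}(j)=\operatorname{polylog}H$. Choose $g$ so large that $H\le B^{2+2\alpha}$ and $4m^j\le B^{\alpha^2}$ for all large $j$. Every plan meeting the accuracy requirement then has size greater than
$$\frac{B^d}{4m^j}\ge B^{(1-\alpha^2)d}\ge H^{(1-\alpha)d/2}.\qquad\square$$
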